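# Verifying Almost All Multipartite Pure States with Two Local Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two tests built from local projective measurements suffice to verify almost all $n$-qudit pure states with a sample cost independent of $n$. We prove this for every fixed local dimension. The result follows from an exact asymptotic formula for the spectral gap of protocols with a fixed number of tests on Haar-random targets. The formula has a phase transition: once the measurement bases are sufficiently incompatible, the gap equals that of freely independent projectors. We also find the limiting gaps of seven protocols based on mutually unbiased bases that Li and Zhu studied numerically. One of them is the two-basis test of Coladangelo, Li, and Slote, whose sharp constant turns out to be about $4.81$.

## 1 Introduction

An experiment that prepares a multipartite entangled state needs a way to check its output. Quantum state verification (QSV) does this with tests built from local measurements [1, 2]. Its cost has two parts: the number of samples, which is governed by a spectral gap, and the number of distinct tests.

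Targets without special structure became accessible only recently. Huang, Preskill, and Soleimanifar certified almost all $n$-qubit states with polynomially many samples [3], and Gupta, He, and O'Donnell certified all of them with $O(n)$ samples [4]. Li and Zhu gave a universal protocol for qudits, along with simpler protocols based on mutually unbiased bases (MUB) [5]. Their numerics suggested that just two tests have a constant gap on Haar-random states when the local dimension $d$ is at least three, but not when $d=2$. They asked for analytical bounds on these gaps and for the relation between incompatibility and sample cost.

Constant sample costs have since been proved for Haar-random states [6–9]. However, the known constant-gap protocols use either a number of tests that grows with $n$ or a joint measurement on a growing number of qubits. With a fixed number of local tests there is nothing to average over. Each test projector has rank proportional to the full dimension, and all of them are nonlinear functions of the same random vector.

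In this work we compute the asymptotic gap for any fixed number of tests whose bases have polynomially small overlaps (Theorem 1). This explains the difference between $d=2$ and $d\ge3$, and it shows how to repair the qubit protocol. Two tests, the smallest possible number, therefore suffice in every local dimension (Theorem 2). The same method gives the exact limits for protocols with growing numbers of tests (Theorem 3).

## 2 Quantum state verification

A test for a target $\psi$ is an operator $0\le Q\le1$ with $Q\psi=\psi$. Choosing a test at random gives an average operator $\Omega$. Let $\beta(\Omega)$ be its largest eigenvalue on $\psi^\perp$, and let $\nu(\Omega)=1-\beta(\Omega)$ be the *spectral gap*. Then

$$N=\left\lceil\frac{\ln\delta^{-1}}{\nu(\Omega)\,\varepsilon}\right\rceil$$

samples verify $\psi$ within infidelity $\varepsilon$ at significance level $\delta$ [1, 2]. Note that $\beta$ is convex in $\Omega$.

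Throughout, $\psi$ is Haar random in $\mathbb C^M\otimes\mathbb C^r$, with $r$ fixed and $M\to\infty$. An event holds *with overwhelming probability* if it fails with probability $O(M^{-B})$ for every $B$.

## 3 Protocols with a fixed number of tests

### 3.1 Protocol and performance

Fix $k\ge2$ and $0<c\le1/2$. Take $k$ orthonormal bases of $\mathbb C^M$ that do not depend on $\psi$, and list their vectors as $e_u$, $u\in I$. Put $K_{uv}=\langle e_u|e_v\rangle$ and $U=K-1$. Our only assumption on the bases is

$$|U_{uv}|\le M^{-c}\qquad\text{for all }u,v. \tag{1}$$

It holds for tensor powers of any single-qudit bases that share no vector up to a phase.

For now let $r=d$. In test $a$, the first register is measured in basis $a$. Given outcome $u$, the last party projects onto the conditional state $\psi_u$ of the target. Thus

$$Q_a=\sum_{u\in a}|e_u\rangle\langle e_u|\otimes|\psi_u\rangle\langle\psi_u|,\qquad \Omega=\frac1k\sum_{a=1}^kQ_a .$$

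Define Hermitian matrices $S^+=(|U_{uv}|^2)$ and $S^-=(U_{uv}^2)$. They satisfy $-1\le S^\pm\le k-1$, because $1+S^\pm$ are Gram matrices and $\sum_v|K_{uv}|^2=k$. Let $s_+$ be the largest eigenvalue of $S^+$ on the complement of the constant vector, and let $s_-$ be the largest eigenvalue of $S^-$.

The matrix $(1+S^+)/k$ has the same nonzero spectrum as the average of the $k$ dephasing channels. So $s_+$ is small when the bases are strongly incompatible.

**Theorem 1.** *Fix $k,d\ge2$ and $c$, and put*

$$t=\max\left\{\sqrt{(k-1)(d-1)},\ (d-1)s_+,\ \frac{d-1}{d+1}\,s_-\right\},\qquad \nu_*=\frac{(t-1)\,[(k-1)(d-1)-t]}{kdt}. \tag{2}$$

*Then $\nu(\Omega)-\nu_*\to0$ in probability, uniformly over bases satisfying (1). For each $\gamma>0$, the bound $\nu(\Omega)\ge\nu_*-\gamma$ holds with overwhelming probability.*

The three entries of the maximum correspond to three kinds of error. The first is the edge of the bulk spectrum. The second comes from states $(O\otimes1)\psi$, and the third from states built from the complex conjugate $\bar\psi$.

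Since $\nu_*$ decreases with $t$, it is largest when the first entry dominates. In that case

$$\nu_*=\frac{\big(\sqrt{(k-1)(d-1)}-1\big)^2}{kd}. \tag{3}$$

Any $k\le d+1$ MUB attain this value, because they have $s_+=0$ and $s_-\le k-1$. This includes the CMUB ($k=2$) and 3CMUB ($k=3$) protocols of Ref. [5], in which the first $n-1$ parties all use the same basis. These protocols are therefore asymptotically optimal within the class above. The limit (3) vanishes only for $k=d=2$.

Unbiasedness is more than is needed. Suppose the first $n-1$ qubits are all measured along one of the Bloch axes $\mathbf n_1,\dots,\mathbf n_k$. The Walsh–Hadamard transform splits $S^+$ into $k\times k$ blocks with off-diagonal entries $(\mathbf n_a\cdot\mathbf n_b)^j$, where $0\le j\le n-1$ and $j=0$ occurs once. Three axes with pairwise angle $\alpha\le90^\circ$ thus have $s_+=2\cos\alpha$. Their limiting gap stays at the MUB value down to $\alpha=45^\circ$ and only then begins to fall.

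### 3.2 Two tests in every local dimension

One local projective test cannot verify an entangled state. Its range is spanned by product vectors and contains $\psi$, so it has dimension at least two.

**Theorem 2.** *There is a universal constant $\nu_0>0$ with the following property. For every fixed $d\ge2$, an explicit protocol with two tests, each made of single-qudit projective measurements, has $\nu(\Omega)\ge\nu_0$ with overwhelming probability on Haar-random $n$-qudit states. Only the last party measures adaptively if $d\ge3$, and only the last three do if $d=2$.*

For $d\ge3$ we use CMUB, whose gap tends to $1/2-\sqrt{d-1}/d$. For qubits, the obstacle is that each test accepts half of the Hilbert space. We lower this fraction to $3/8$.

Measure the first $n-3$ qubits all in the $Z$ basis or all in the $X$ basis, and let $x$ be the conditional target on the last three. For a vector $a$ of the first of these qubits, the condition that $\langle a|x\rangle$ be a product vector is a quadratic equation. Generically it has two solutions. Choose the one with the larger outcome probability and measure in the basis $\{a,a^\perp\}$. Then measure the last two qubits in the Schmidt bases of their conditional target.

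After outcome $a$, accept only the expected product vector. After outcome $a^\perp$, accept if the two Schmidt indices agree. This defines a projector $T(x)$ of rank three with $T(x)x=x$.

### 3.3 A stability criterion

All three theorems follow from a criterion that allows a general test on the last register.

A *conditional test* assigns to $x\in\mathbb C^r$ an operator $0\le T(x)\le1$ that depends only on the ray of $x$ and satisfies $T(x)x=x$. We require that $T(Vx)=VT(x)V^\dagger$ for all $V$ in some compact irreducible group of unitaries, and that $T$ be smooth on an invariant open set of full measure. Each basis uses $T$ or a fixed unitary conjugate $x\mapsto V_aT(V_a^\dagger x)V_a^\dagger$. Write $T_u$ for the test used after outcome $u$.

Write $\psi=g/\|g\|$ with $g$ a standard complex Gaussian vector. Put $J_u=\langle e_u|\otimes1$ and $g_u=J_ug$, and stack the $J_u$ into a matrix $J$. Then $J^\dagger J=k$ and $JJ^\dagger=K$, where tensor factors of the identity are suppressed. A family of functions $(f_u)$ is identified with the block-diagonal matrix $f=\bigoplus_uf_u(g_u)$. In this notation,

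$$A:=k\Omega=J^\dagger TJ .$$

Below, $x$ inside an expectation is standard Gaussian in $\mathbb C^r$. For $\operatorname{Re}w>1$ define

$$m=\mathbb E\,(w-T(x))^{-1},\quad \xi_u(x)=\frac{(w-T_u(x))^{-1}}m-1,\quad \tau=\mathbb E\,\xi_u\xi_u^\dagger,\quad z=kw-\frac{k-1}m. \tag{4}$$

By Schur's lemma $m$ and $\tau$ are scalars, and $\mathbb E\xi_u=0$. Direct calculation gives $\operatorname{Im}z=[1-(k-1)\tau]\operatorname{Im}w$. For real $w$ we have $z'(w)=1-(k-1)\tau$ and $z\ge w$.

Let $\mathcal V$ be the space of real-linear maps $\mathbb C^r\to\mathbb C^r$, with inner product $\mathbb E\,\Lambda(x)^\dagger\Lambda'(x)$. It is the orthogonal sum of the linear maps $\mathcal V_+$ and the antilinear maps $\mathcal V_-$. On $\mathcal V^I$ define

$$(\mathcal S\Lambda)_u(h)=\sum_vU_{uv}\Lambda_v(U_{vu}h),\qquad (\mathcal L\Lambda)_u=\text{orthogonal projection of }x\mapsto\xi_u(x)\Lambda_u(x)\text{ onto }\mathcal V .$$

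The operator $\mathcal S$ acts as $S^\pm$ on $\mathcal V_\pm^I$, and $\mathcal L$ preserves these two spaces by phase invariance. Let $\iota\in\mathcal V^I$ be the unit vector whose components all equal the same positive multiple of the identity map.

Call $w$ *$\gamma$-stable* if

$$(k-1)\tau\le1-\gamma\qquad\text{and}\qquad\|(1-\mathcal{SL})\Lambda\|\ge\gamma\|\Lambda\|\quad\text{for all }\Lambda\perp\iota. \tag{5}$$

**Proposition 1.** *Fix $0<\gamma<1$. Suppose $1+\gamma\le w_0\le k+1$ and every $w\in[w_0,k+3]$ is $\gamma$-stable. Then $k\beta(\Omega)\le z(w_0)+\gamma$ with overwhelming probability.*

**Proposition 2.** *Let $\varrho$ be the mean eigenvalue distribution of $T(x)$. The eigenvalue distribution of $A$ converges in probability to the free convolution power $\varrho^{\boxplus k}$.*

Both statements are uniform over bases satisfying (1), and both are proved in the appendices. The idea behind Proposition 1 is that, after a rescaling, the $u$th component of an eigenvector outside the bulk is almost an affine function of $g_u$. The second condition in (5) forces the linear part to vanish. The first then forces the constant part to vanish.

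### 3.4 Proof of Theorem 1

Suppose all bases use the same $T$, and $T(x)$ is a projector of rank $pr$ with $p\le1/2$. Put $\vartheta=w-1+p$ and $\theta_*=\sqrt{(k-1)p(1-p)}\ge p$. Equation (4) becomes

$$\xi=\frac{T-p}\vartheta,\qquad (k-1)\tau=\frac{\theta_*^2}{|\vartheta|^2},\qquad z=\zeta(\vartheta):=\vartheta+\frac{\theta_*^2}\vartheta+1+(k-2)p .$$

Hence $\mathcal L=\mathcal L_0/\vartheta$, where $\mathcal L_0$ is the compression of $T-p$ to $\mathcal V$. The Hermitian operators $\mathcal S$ and $\mathcal L_0$ commute, and $\iota$ is an eigenvector of both. Set

$$\theta=\max\big\{\theta_*,\ \lambda_{\max}(\mathcal S\mathcal L_0|_{\iota^\perp})\big\}.$$

Every real $\vartheta$ bounded away from $\theta$ from above gives a stable $w$. Proposition 1 therefore shows that, for each $\gamma>0$ and with overwhelming probability,

$$\nu(\Omega)\ge1-\frac{\zeta(\theta)}k-\gamma=\frac{(\theta-p)\,[(k-1)(1-p)-\theta]}{k\theta}-\gamma. \tag{6}$$

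This bound is sharp. The free convolution of $k$ Bernoulli($p$) laws has a density supported on the interval with endpoints $1+(k-2)p\pm2\theta_*$ [11]. By Proposition 2, $k\beta(\Omega)\ge\zeta(\theta_*)-o(1)$ in probability. When $\theta$ is bounded away from $\theta_*$, Appendix D produces an eigenvalue $\zeta(\theta)+o(1)$ of $A$ on $\psi^\perp$.

It remains to compute $\theta$ for $T(x)=xx^\dagger/\|x\|^2$ and $p=1/d$. For a $d\times d$ matrix $O$,

$$\mathbb E\|T(x)Ox\|^2=\frac{\operatorname{tr}O^\dagger O+|\operatorname{tr}O|^2}{d+1},\qquad \mathbb E\|T(x)O\bar x\|^2=\frac{\operatorname{tr}O^\dagger O+\operatorname{tr}O^\dagger O^{\mathsf T}}{d+1}.$$

On $\mathcal V_+$, the operator $\mathcal L_0$ thus has eigenvalue $\frac{d-1}d$ for scalar $O$ and $-\frac1{d(d+1)}$ for traceless $O$. On $\mathcal V_-$, it has eigenvalue $\frac{d-1}{d(d+1)}$ for symmetric $O$ and $-\frac1d$ for antisymmetric $O$. Since $S^\pm\ge-1$, the negative eigenvalues contribute at most $1/d\le\theta_*$. Hence $\theta=t/d$, and (6) gives (2). ∎

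### 3.5 Proof of Theorem 2

For $d\ge3$, the limit (3) with $k=2$ is at least $1/2-\sqrt2/3>0$.

For $d=2$, take the projector $T$ of Sec. 3.2, which is covariant under local unitaries. It is smooth wherever the two solutions $a$ are distinct, their probabilities differ, and the Schmidt coefficients conditional on each $a^\perp$ differ. These conditions hold at

$$x_1=2|111\rangle+|0{+}{+}\rangle,\qquad\text{where}\qquad \operatorname{ran}T(x_1)=\operatorname{span}\{|111\rangle,|0{+}{+}\rangle,|0{-}{-}\rangle\}.$$

The first condition removes a complex hypersurface, whose complement is connected. The others remove zero sets of real-analytic functions on that complement. So all of them hold on an open set of full measure.

We apply (6) with $k=2$ and $p=3/8$. It suffices to bound $\theta$ by a constant smaller than $1-p$. The eigenvalues of $\mathcal L_0$ lie in $[-p,1-p]$. We claim that $1-p$ occurs only on multiples of the identity map.

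The corresponding eigenspace consists of the maps with $T(x)\Lambda(x)=\Lambda(x)$ almost everywhere, and hence at $x_1$ by continuity. It splits along $\mathcal V_\pm$ and is invariant under $\mathrm{SU}(2)^3$. Each of $\mathcal V_\pm$ is a sum of eight inequivalent irreducible representations. These are spanned by the maps $x\mapsto Px$ and $x\mapsto PY^{\otimes3}\bar x$, respectively, with $P$ ranging over Pauli products of a given support.

Every summand other than the span of the identity contains a map that sends $x_1$ to $P'x_1$, where the Pauli product $P'$ has a factor $X$ or $Y$. The component of $P'x_1$ with first qubit $|1\rangle$ is then not proportional to $|111\rangle$. So $P'x_1\notin\operatorname{ran}T(x_1)$, which proves the claim.

On vectors in $\iota^\perp$ whose components are multiples of the identity, $\mathcal S\mathcal L_0\le0$ because $s_+=0$. On vectors whose components are orthogonal to the identity, the claim and $\|\mathcal S\|\le1$ bound $\|\mathcal S\mathcal L_0\|$ by a constant smaller than $5/8$. Finally, $\theta_*=\sqrt{15}/8<5/8$. ∎

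## 4 Variants of the MUB protocol

### 4.1 Protocols and performance

Fix $q$ single-qudit MUB, with $2\le q\le d+1$. In the $q$MUB protocol, each of the first $n-1$ parties chooses one of them uniformly and independently. The symmetrized protocol $q$SMUB also chooses the last party uniformly. For $q=2$ these are the MUB and SMUB protocols of Ref. [5]. The SCMUB protocol is CMUB with a uniformly random last party.

Let $s$ be a sum of $d-1$ independent exponential variables of mean one, and define

$$\phi(y)=\mathbb E\,\frac y{y+s},\qquad m_d=\int_0^\infty\frac{e^{-y}\,dy}{1-\phi(y)} .$$

**Theorem 3.** *Fix $d$ and let $n\to\infty$. In probability,*

$$\nu(\Omega_{q\mathrm{MUB}}),\ \nu(\Omega_{q\mathrm{SMUB}})\to\Big(1-\frac1d\Big)\Big(1-\frac1q\Big),\qquad \nu(\Omega_{\mathrm{SCMUB}})\to\frac1{2m_d}.$$

The table collects the limits from Theorems 1 and 3.

| Protocol | Number of tests | Limiting gap | Value at $d=2$ |
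|---|---|---|---|
| CMUB | $2$ | $(\sqrt{d-1}-1)^2/(2d)$ | $0$ |
| 3CMUB | $3$ | $(\sqrt{2d-2}-1)^2/(3d)$ | $\approx0.029$ |
| SCMUB | $2n$ | $1/(2m_d)$ | $\approx0.208$ |
| MUB, SMUB | $2^{n-1}$, $n2^{n-1}$ | $(d-1)/(2d)$ | $1/4$ |
| 3MUB, 3SMUB | $3^{n-1}$, $n3^{n-1}$ | $2(d-1)/(3d)$ | $1/3$ |

### 4.2 Proof of Theorem 3 for $q$MUB and $q$SMUB

Split the first $n-1$ parties into a fixed number $b$ of nearly equal groups. The settings in $\mathbb Z_q^{n-1}$ that are constant on each group form a subgroup of order $k=q^b$. The operator $\Omega_{q\mathrm{MUB}}$ is the average of the verification operators of its cosets.

Two settings in one coset differ on a whole group, so (1) holds with $c=1/(3b)$ for large $n$. The average dephasing channel of a coset is a tensor product of $b$ channels. Each has a simple eigenvalue $1$, and its other eigenvalues are $1/q$ or $0$. Thus $s_+=k/q-1$.

Since $s_-\le k-1$ and $q\le d+1$, we get $t/k\to(d-1)/q$ and $\nu_*\to(1-1/d)(1-1/q)$ as $b\to\infty$. Theorem 1, a union bound over the cosets and the choices of last party, and convexity of $\beta$ give the lower bound on both gaps.

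For the upper bound, let $Z_1$ be a traceless unitary on party 1 that is diagonal in its first basis. Then $\langle\psi|Z_1|\psi\rangle\to0$ in probability. The state $Z_1\psi$ passes every test in which party 1 uses the first basis.

If party 1 uses another basis, then $J_uZ_1g$ is a standard Gaussian vector independent of $g_u$. The pairs $(g_u,J_uZ_1g)$ are independent across different outcomes of the other $n-2$ parties. The passing probability therefore tends to $1/d$ in mean, uniformly in the setting. Tests in which party 1 is last have total weight at most $1/n$. Hence $\beta\ge1/q+(1-1/q)/d-o(1)$ in probability. ∎

### 4.3 Proof of Theorem 3 for SCMUB

First choose the last party only within a block of $b$ parties, and let $r=d^b$. This is the setting of Sec. 3.3 with $k=2$ and $s_+=0$. The conditional test $T$ for the $Z$ basis is the average of the $b$ possible $Z$ tests on the block. The $X$ basis uses its Fourier conjugate. The test $T$ is covariant under shifts and under all diagonal unitaries. The SCMUB operator is the average of these block operators over the $n$ cyclic positions of the block.

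Given $x_i$, the entry $T(x)_{ii}$ is an average of $b$ independent variables in $[0,1]$ with mean $\phi(|x_i|^2)$. The other entries of row $i$ have total squared modulus at most $1/b$. So each row of $T(x)-\operatorname{diag}\phi(|x_i|^2)$ has root-mean-square norm $O(b^{-1/2})$.

Fix $w_0\in(1,2]$ and let $w\in[w_0,5]$. Put $h(y)=1/(w-\phi(y))$, with $y$ exponential of mean one. By the resolvent identity, each row of $\xi(x)-\operatorname{diag}\big(h(|x_i|^2)/\mathbb Eh-1\big)$ is also $O(b^{-1/2})$ in root mean square.

Both $h(y)$ and $y/h(y)$ are increasing, so $0\le yh'\le h$. The Poincaré inequality for the exponential law gives

$$\operatorname{Var}h\le\mathbb E\,yh'^2\le\mathbb E\,hh'=\tfrac12\big[\mathbb Eh^2-h(0)^2\big].$$

Therefore $\tau_\infty:=\operatorname{Var}h/(\mathbb Eh)^2<1$, and $\tau\to\tau_\infty$ as $b\to\infty$. By Cauchy–Schwarz, $\kappa:=\mathbb E[(y-1)h]/\mathbb Eh$ satisfies $\kappa^2\le\tau_\infty$.

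Let $\mathcal L_Z$ and $\mathcal L_X$ be the actions of $\mathcal L$ on $\mathcal V$ for the two bases. By covariance under diagonal unitaries, $\mathcal L_Z$ preserves the following subspaces:

- the diagonal linear maps;
- the span of $x\mapsto x_j|i\rangle$, for each $i\ne j$;
- the span of $x\mapsto\bar x_j|i\rangle$ and $x\mapsto\bar x_i|j\rangle$, for each $i\le j$.

The last two kinds have dimension at most two. By the row estimate, $\mathcal L_Z$ acts on them as $\kappa\delta_{ij}+O(b^{-1/2})$. The same holds for $\mathcal L_X$ in the Fourier basis. Traceless matrices that are diagonal in the two bases are orthogonal to each other. Hence $\|\mathcal L_Z\mathcal L_X\|\le\kappa^2+O(b^{-1/2})$ on the complement of the identity map.

Since $\mathcal S$ exchanges the two bases and $\|\mathcal S\|\le1$, the same bound holds for $\|(\mathcal{SL})^2\|$ on vectors with components orthogonal to the identity. So $1-\mathcal{SL}$ has a bounded inverse there. On the remaining vectors in $\iota^\perp$, we have $\mathcal S\le0$ and $\mathcal L=[m(w-1)]^{-1}-1\ge0$. Thus (5) holds on $[w_0,5]$ for some $\gamma>0$ and all large $b$.

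Apply Proposition 1, a union bound over the $n$ blocks, and convexity. Letting $b\to\infty$ and then $w_0\downarrow1$ gives

$$2\beta(\Omega_{\mathrm{SCMUB}})\le z_*+o(1),\qquad z_*=2-1/m_d .$$

For the converse, $2\Omega_{\mathrm{SCMUB}}$ differs from a block operator $A$ by $O(b^{-1/2})$ in normalized Hilbert–Schmidt norm, in root mean square. By Proposition 2, its eigenvalue distribution tends to $\varrho\boxplus\varrho$, where $\varrho$ is the law of $\phi(y)$ and has support $[0,1]$.

Let $\mathcal G$ and $m$ be the Cauchy transforms of $\varrho\boxplus\varrho$ and $\varrho$. Additivity of the $R$-transform gives $\mathcal G(2w-1/m(w))=m(w)$ for large $w$. Suppose the support of $\varrho\boxplus\varrho$ ended below $z_*$. The identity would then persist for all $w>1$. The function $\omega(z)=(z+1/\mathcal G(z))/2$ would be analytic at $z_*$, with $\omega(z_*)=1$ and $\omega'(z_*)>0$. So $m=\mathcal G\circ\omega^{-1}$ would extend analytically across $1$ and be real on the real axis there. This contradicts $1\in\operatorname{supp}\varrho$. ∎

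## 5 Comparison with earlier work

Coladangelo, Li, Slote, and Wu proved that two tests have gap $1/2-o(1)$ if slightly more than $\log_2n$ qubits are measured jointly [6]. Equation (3) with $d=4$ shows that a joint measurement on two qubits already gives a constant gap. Theorem 2 removes joint measurements altogether.

Coladangelo, Li, and Slote proved that the qubit SCMUB protocol, with $2n$ tests, has gap at least $1/C$ for an unspecified constant $C$ [7]. Their numerics suggested $C<5.5$. Theorem 3 gives an independent proof, valid for all $d$, and the sharp asymptotic value $C=2m_2\approx4.81$.

Du, Liu, Huber, Liu, and Ma obtained a constant gap with $3^{n-1}$ Pauli bases [8]. Cao and Bai determined the optimal copy complexity of tolerant certification of typical states by product measurements [9].

On the mathematical side, Anderson and Farrell showed that Hadamard matrices can produce asymptotic freeness [12], and Collins and Male excluded outliers for Haar-rotated matrices [13]. The transition in (2) is of Baik–Ben Arous–Péché type [10]. Matrices of the form $J^\dagger TJ$ with scalar $T$ arise in phase retrieval, where such transitions were proved for Gaussian and Haar-distributed $J$ [14, 15]. Condition (5) is akin to the stability conditions for message passing in Refs. [16, 17]. Here $J$ is deterministic, and its structure enters through $S^\pm$.

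The proofs use two further known devices. The change of variables (4) is the subordination of free probability [11], and Eq. (B.3) is a simple form of fluctuation averaging [18].

## 6 Verification in the adversarial scenario

Zhu and Hayashi showed that a protocol with gap $\nu$, mixed with the trivial test that always accepts, verifies the output of an untrusted source with at most

$$\frac{\ln[(1-\varepsilon)^{-1}\delta^{-1}]}{(1-\nu+\nu^2/e)\,\nu\,\varepsilon}$$

tested copies [2]. By Theorem 2, two nontrivial local tests therefore verify almost all states at a cost independent of $n$ in this scenario too.

## 7 Summary

Almost all pure states can be verified with two local tests and $O(\varepsilon^{-1}\ln\delta^{-1})$ samples, and both counts are optimal, the second up to a constant factor. For any fixed number of bases satisfying (1), the limiting gap is an explicit function of two eigenvalues built from their overlaps.

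Our results are asymptotic in $n$ at fixed $d$. They do not cover the Schmidt-decomposition protocol of Ref. [5], in which every basis depends on the target. For qubit CMUB we prove that the gap tends to zero, but not the exponential rate seen numerically.

## Appendix A: Smoothing and resolvent estimates

Put $\ell=\ln M$ and $L=\lceil(\ln\ell)^2\rceil$. A quantity is *negligible* if it is $O(\ell^{-B})$ for every $B$. Constants $C$ do not depend on $M$ or on the bases. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Entries of operators on $\mathbb C^I\otimes\mathbb C^r$ are $r\times r$ blocks.

Let $\mathcal F_u$ be generated by $g-e_u\otimes g_u$, which is independent of $g_u$. Adding $e_u\otimes h$ to $g$ changes $g_v$ by $K_{vu}h$. We repeatedly use $\sum_u|K_{vu}|^2=k$.

### A.1 Smoothing

Choose a smooth function $0\le\chi\le1$ with compact support in the set where $T$ is smooth. By averaging, make it invariant under phases and under the covariance group. The error $\sigma=[\mathbb E(1-\chi)]^{1/4}$ can be made arbitrarily small. Put

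$$\tilde T=\chi T+1-\chi .$$

This function is covariant and phase invariant, and it has bounded derivatives. Moreover, $T\le\tilde T\le1$ and $\tilde T(x)x=x$. Replacing $T$ by $\tilde T$ can therefore only increase $\beta$. It changes $m$, $\tau$, $z$, and $\mathcal L$ by $O(\sigma)$, uniformly on compact subsets of $\operatorname{Re}w>1$. Until Appendix D, $T$ denotes a fixed smoothed test.

### A.2 Short words

A *letter* is a family $(f_u)$ of even $r\times r$ matrix functions of Gaussian mean zero, uniformly bounded together with their first two derivatives. A *word* of length $j$ is a product $W=Uf^{(1)}U\cdots f^{(j)}U$. For a scalar matrix $S$, let $W\circ S$ have entries $W_{uv}S_{uv}$.

**Lemma 1.** *Let $W$ be a word of length $j\le2L$. With overwhelming probability, all entries of $W$ have norm at most $M^{-c/2}$. If $j\ge1$, the same bound holds for $\|W\circ U\|$ and $\|W\circ\bar U\|$.*

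*Proof.* Let $\mu_j$ be the largest norm of an entry of a subword of length at most $j$, so that $\mu_0\le M^{-c}$. Let $\|\cdot\|_*$ be the $L^{\ell^2}$ norm on the probability space. We bound the mean and the fluctuation of a word of length $j\ge1$ in terms of $\mu_{j-1}$.

*Mean.* Write $W=UfW^-$. Let $x_s$ be a Gaussian vector with correlation $s$ to $x$, and let $\varphi$ have bounded first and second derivatives. The function $s\mapsto\mathbb Ef_u(x_s)\varphi(x)$ and its derivative vanish at $s=0$, because $f_u$ is centered and even. By Gaussian integration by parts, its second derivative is a contraction of $\mathbb E\,\partial^2f_u(x_s)\otimes\partial^2\varphi(x)$. Hence

$$\|\mathbb Ef_u(x)\varphi(x)\|\le C\,\mathbb E\|\partial^2\varphi(x)\| .$$

Apply this conditionally on $\mathcal F_u$ to $\varphi=(W^-y)_u$, where $y$ is a fixed unit vector. Each second derivative is a sum of at most $j^2$ terms $(W'DHD'W''y)_u$. Here $W'$ and $W''$ are shorter subwords and $\|H\|\le C^j$. The matrices $D$ and $D'$ are block diagonal, with $v$th blocks of norm at most $C|K_{vu}|$.

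Row $u$ of $W'D$ has norm at most $C\mu_{j-1}$, and $\sum_u\|D'W''y\|^2\le C^j$. Squaring and summing over $u$ gives

$$\|\mathbb EW\|\le C^j\|\mu_{j-1}\|_* .$$

The means of $W\circ U$ and $W\circ\bar U$ obey a bound of the same form, because a Schur product is a submatrix of a tensor product.

*Fluctuation.* Pisier's inequality [19] states that $\|F(g)-\mathbb EF\|_*\le\frac\pi2\|\partial F(g)[g']\|_*$ for smooth $F$ with values in a normed space, where $g'$ is an independent copy of $g$. By Ref. [20], a Gaussian series with matrix coefficients $B_i$ of size $O(M)$ has $\|\cdot\|_*$ norm at most

$$C\ell\,\max\Big\{\Big\|\sum_iB_iB_i^\dagger\Big\|,\ \Big\|\sum_iB_i^\dagger B_i\Big\|\Big\}^{1/2}.$$

Split $\partial W[g']$ according to the differentiated letter and the basis $a$. Given $g$, each of the $jk$ pieces

$$\sum_{v\in a}W'_{\cdot v}\,\partial f_v(g_v)[g'_v]\,W''_{v\cdot}$$

is a Gaussian series in the real coordinates of the independent vectors $g'_v$.

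For the $(u,u')$ entry, both variance sums are at most $C\sum_v\|W'_{uv}\|^2\|W''_{vu'}\|^2\le C^j\mu_{j-1}^2$.

For the Schur product with $U$, the coefficients are $D_v(U\otimes\partial_if_v)D'_v$, where $D_v=\bigoplus_uW'_{uv}$ and $D'_v=\bigoplus_uW''_{vu}$. These two matrices have norm at most $\mu_{j-1}$, while $\sum_vD_vD_v^\dagger\le\|W'\|^2$ and $\sum_vD_v'^\dagger D'_v\le\|W''\|^2$. So both variance sums are again at most $C^j\mu_{j-1}^2$. The same holds with $\bar U$.

*Conclusion.* A maximum over at most $M^3$ entries costs only a constant factor in $\|\cdot\|_*$. Thus $\|\mu_j\|_*\le C^j\ell\,\|\mu_{j-1}\|_*$. For $j\le2L$, all quantities in the lemma therefore have $\|\cdot\|_*$ norm at most $M^{-c+o(1)}$. Markov's inequality completes the proof. ∎

*Proof of Proposition 2.* Each test $Q_a=\sum_{u\in a}J_u^\dagger T_u(g_u)J_u$ has independent blocks, so its eigenvalue distribution tends to $\varrho$. A polynomial in $Q_a$ with $\varrho$-mean zero has the form $J^\dagger fJ$, where $f$ is a letter supported on basis $a$. Take a product of $j\ge2$ such polynomials, with consecutive bases distinct. Its trace is

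$$\operatorname{tr}\big[f^{(1)}Uf^{(2)}\cdots Uf^{(j)}(U+1)\big]=\operatorname{tr}f^{(1)}W+\operatorname{tr}f^{(j)}f^{(1)}W'$$

for two words $W$ and $W'$. By Lemma 1 this is $o(M)$, which is asymptotic freeness. Smoothing changes $A$ by $O(\sigma)$ in normalized Hilbert–Schmidt norm, in root mean square. Letting $\sigma\to0$ proves the statement for the original test. ∎

### A.3 The resolvent

Fix $\gamma>0$ and assume

$$1+\gamma\le\operatorname{Re}w\le k+3,\qquad \ell^{-12}\le\operatorname{Im}w\le1,\qquad (k-1)\tau\le1-\gamma. \tag{A.1}$$

Then $\operatorname{Im}z\ge\gamma\operatorname{Im}w$. Put $G=(z-A)^{-1}$. From $(1+\xi)^{-1}=m(w-T)$ and $1-U\xi=1+\xi-JJ^\dagger\xi$ we obtain

$$(1-U\xi)(1+\xi)^{-1}J=mJ(z-A). \tag{A.2}$$

Define $R$ by

$$m^{-1}JGJ^\dagger=(1+\xi)+(1+\xi)R(1+\xi). \tag{A.3}$$

Then $\|R\|\le C/\operatorname{Im}w$, and (A.2) gives $(1-U\xi)R=U$. The eigenvalues of $U$ are $k-1$ and $-1$, so $1-U\xi$ is invertible. Let $W_j=U(\xi U)^j$ and $R_L=\sum_{j=0}^LW_j$.

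**Lemma 2.** *Under (A.1), with overwhelming probability every row of $R-R_L$ has negligible norm, and $\|J_uG\|\le C$ for all $u$.*

*Proof.* Since $U^2=(k-1)+(k-2)U$,

$$W_jW_j^\dagger=(k-1)\tau\,W_{j-1}W_{j-1}^\dagger+(k-1)W_{j-1}(\xi\xi^\dagger-\tau)W_{j-1}^\dagger+(k-2)W_{j-1}\xi U\xi^\dagger W_{j-1}^\dagger .$$

The last two terms are multiples of words. By Lemma 1 and induction, each row of $W_j$ with $j\le L$ has squared norm at most $k(1-\gamma)^j+CM^{-c/2}$. The first assertion follows from $R-R_L=W_L\xi R$. Summing over $j$ shows that the rows of $R$ are bounded, and (A.3) gives the second assertion. ∎

## Appendix B: Resampling one amplitude

Let $x$ be an independent standard Gaussian vector in $\mathbb C^r$, and put

$$g^u=g+e_u\otimes h,\qquad h=x-g_u .$$

The pair $(g,g^u)$ is exchangeable. A superscript $u$ means evaluation at $g^u$. Write $[\![X]\!]=(\mathbb E\|X\|_2^2)^{1/2}$.

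Let $Y(g)$ be a matrix with row blocks $Y_u$. Conditionally on $\mathcal F_u$, project each column of $Y_u$ onto the real-affine functions of $g_u$. This gives

$$Y_u=\alpha_u+\Lambda_u(g_u)+Y_u^\perp,$$

where $\alpha_u$ and $\Lambda_u$ are $\mathcal F_u$-measurable. Operators and inner products on $\mathcal V^I$ act on $\Lambda$ column by column.

**Lemma 3.** *Assume (A.1). Let $\Theta\in\mathcal V^I$ be deterministic with $\|\Theta\|\le1$, and let $\Theta=0$ unless $Y$ has one column. Put $y_u=\Theta_u(g_u)$. Suppose that*

$$(1-U\xi)Y=Uy+mJ\Xi, \tag{B.1}$$

*where $\|Y\|_2$ and $\|\Xi\|_2$ are at most $CM(1+\|g\|)$. Suppose also that $\mathfrak n\ge M^{-C}$ satisfies*

$$\|\Theta\|^2+[\![Y]\!]^2+\sum_u[\![Y^u-Y]\!]^2\le\ell^C\mathfrak n^2 .$$

*Put $\epsilon^2=\sum_u[\![J_uG(\Xi^u-\Xi)]\!]^2$. Then the following hold.*

*(i) Up to a negligible multiple of $\mathfrak n$, both $[\![Y^\perp]\!]$ and $[\![(1-\mathcal{SL})\Lambda-\mathcal S\Theta]\!]$ are at most $C\epsilon$.*

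*(ii) If $\Gamma\in\mathcal V^I$ is deterministic and $\max_u\|\Gamma_u\|\le CM^{-c}$, then $[\![\sum_u\Gamma_u(g_u)^\dagger Y_u-\langle\Gamma,\Lambda\rangle]\!]$ is a negligible multiple of $\mathfrak n$.*

*Proof.* All random variables below have fourth moments polynomial in $M$. When estimating errors, we may therefore assume the conclusions of Lemmas 1 and 2, and that $\|x\|\le\ell$ and all $\|g_v\|\le\ell$. Call a family of errors $(X_u)$ *small* if $\sum_u[\![X_u]\!]^2$ is a negligible multiple of $\mathfrak n^2$.

*Step 1: linearization.* Subtract (B.1) at $g$ from (B.1) at $g^u$ and use (A.2):

$$Y^u-Y=R\Delta^u+(1+\xi)^{-1}JG(\Xi^u-\Xi),\qquad \Delta^u=(\xi^u-\xi)Y^u+y^u-y .$$

Define real-linear maps $\Phi_v(\cdot)=\partial\xi_v(g_v)[\,\cdot\,]\,Y_v+\Theta_v(\cdot)$. Taylor's theorem gives

$$\|\Delta^u_v\|_2\le C\ell\,|K_{vu}|\,\big(\|Y_v^u\|_2+\|\Theta_v\|\big),$$

$$\|\Delta^u_v-\Phi_v(K_{vu}h)\|_2\le C\ell\,|K_{vu}|\,\|Y_v^u-Y_v\|_2+C\ell^2|K_{vu}|^2\|Y_v\|_2 .$$

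We simplify $(R\Delta^u)_u$ in three stages, each with a small error.

1. Since $Y^u$ and $Y$ have the same law, the first bound gives $\sum_u[\![\Delta^u]\!]^2\le\ell^C\mathfrak n^2$. By Lemma 2 we may replace $R$ by $R_L$.
2. The entries of $R_L$ have norm at most $M^{-c/3}$. By the second bound and Cauchy–Schwarz in $v$, we may replace $\Delta_v^u$ by $\Phi_v(K_{vu}h)$. The entry bound also lets us drop the term $v=u$.
3. What remains is $\sum_{j\le L}\sum_v(W_j)_{uv}\Phi_v(U_{vu}h)$. The $j$th term applies $W_j\circ\bar U$ to the linear part of $\Phi$ and $W_j\circ U$ to its antilinear part. By Lemma 1 we may keep only $j=0$.

We conclude that

$$Y^u_u=Y_u+(\mathcal S\Phi)_u(x-g_u)+X_u, \tag{B.2}$$

where $(\sum_u[\![X_u]\!]^2)^{1/2}\le C\epsilon$ up to a negligible multiple of $\mathfrak n$.

Now fix $g$ and regard (B.2) as an identity in $x$. The affine part of the left side is $\alpha_u+\Lambda_u(x)$, and the first two terms on the right are affine. Orthogonal projection therefore bounds both $[\![Y_u^\perp]\!]$ and $[\![\Lambda_u-(\mathcal S\Phi)_u]\!]$ by $[\![X_u]\!]$.

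*Step 2: averaging.* Let $\mathcal Q_v=1-\mathbb E[\,\cdot\,|\mathcal F_v]$. For a family $\Psi=(\Psi_v(g))$ and deterministic scalars $a_{iv}$, we claim

$$\sum_i\Big[\!\Big[\sum_va_{iv}\mathcal Q_v\Psi_v\Big]\!\Big]^2\le k\Big(\max_v\sum_i|a_{iv}|^2\Big)\sum_u[\![\Psi^u-\Psi]\!]^2. \tag{B.3}$$

Split the sum over $v$ into bases, at the cost of the factor $k$. Within one basis the $g_v$ are independent, so the $\mathcal Q_v$ are commuting orthogonal projections. Hence

$$|\mathbb E\langle\mathcal Q_v\Psi_v,\mathcal Q_u\Psi_u\rangle|\le[\![\mathcal Q_u\Psi_v]\!]\,[\![\mathcal Q_v\Psi_u]\!].$$

The arithmetic–geometric mean inequality and $[\![\mathcal Q_u\Psi_v]\!]\le[\![\Psi_v^u-\Psi_v]\!]$ now give (B.3).

We have $\|\Phi_v^u-\Phi_v\|_2\le C\|Y_v^u-Y_v\|_2+C\ell|K_{vu}|\,\|Y_v\|_2$, so $\sum_u[\![\Phi^u-\Phi]\!]^2\le\ell^C\mathfrak n^2$. Also, $\sum_u|S^\pm_{uv}|^2\le kM^{-2c}$. By (B.3), replacing each $\Phi_v$ by $\mathbb E[\Phi_v|\mathcal F_v]$ changes $\mathcal S\Phi$ by a small error.

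Since $\xi_v$ is even, $\mathbb E\,\partial\xi_v=0$, so $\alpha_v$ does not contribute to this conditional mean. The projection of a function onto $\mathcal V$ is its mean derivative. Together with $\mathbb E\xi_v=0$, this shows that $\Lambda_v$ contributes exactly $(\mathcal L\Lambda)_v$. Thus $\mathbb E[\Phi_v|\mathcal F_v]$ differs from $(\mathcal L\Lambda)_v+\Theta_v$ by at most $C[\![Y_v^\perp]\!]$ in the norm $[\![\cdot]\!]$. This proves (i).

For (ii), note that $\mathbb E[\Gamma_v(g_v)^\dagger Y_v|\mathcal F_v]=\langle\Gamma_v,\Lambda_v\rangle$. Apply (B.3) with $a_v=\|\Gamma_v\|$ and $\Psi_v=\Gamma_v(g_v)^\dagger Y_v/\|\Gamma_v\|$, omitting the indices with $\Gamma_v=0$. As for $\Phi$, we have $\sum_u[\![\Psi^u-\Psi]\!]^2\le\ell^C\mathfrak n^2$. ∎

## Appendix C: Proof of Proposition 1

Choose the smoothing so that $z$ changes by at most $\gamma/2$ and all $w$ in a fixed complex neighborhood of $[w_0,k+3]$ are $\gamma/2$-stable. Let $A^\circ=A-k\psi\psi^\dagger$, and fix

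$$w_1\in[w_0+\gamma/2,\,k+2],\qquad E=z(w_1),\qquad \eta=\ell^{-3},\qquad w=w_1+i\eta .$$

Let $\mathcal N(\rho)$ be the expected number of eigenvalues of $A^\circ$ within distance $\rho$ of $E$. We prove that $\mathcal N(\eta)=O(M^{-B})$ for every $B$, uniformly in $w_1$. Since $0<z'\le1$ and $z(k+2)>k\ge\|A\|$, a union bound over $O(\ell^3)$ values of $E$ then proves the proposition.

*Step 1: the squared resolvent.* Apply Lemma 2 on a grid of spacing $\ell^{-12}$ in $[w_0,k+3]+i\ell^{-12}$. This covers $z([w_0,k+3])$ by $O(\ell^{12})$ intervals. On each of them, the spectral measure $\|J_u\mathbf 1_{(\cdot)}(A)\|_2^2$ has mass $O(\ell^{-24})$. The total mass is thus $O(\eta^4)$, and the rest of the spectrum is at a constant distance from $E$. Hence, with overwhelming probability,

$$\|J_uG^2\|\le C\qquad\text{for all }u. \tag{C.1}$$

*Step 2: a spectral window.* For $\rho\in[\eta,2\eta]$, let $f$ be the piecewise linear function that equals $1$ within distance $\rho$ of $E$ and vanishes beyond distance $\rho+\eta/\ell$. Let $P$ be the spectral projector of $A^\circ$ for the larger window. Put

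$$F=f(A^\circ),\qquad F_j=(z-A)^jF,\qquad \mathfrak n^2=\mathcal N(\rho+\eta/\ell)+M^{-B}.$$

Since $E>1$, we have $P\psi=0$, and so $F_j=(z-A^\circ)^jf(A^\circ)$. As functions of $A^\circ$, the matrices $F$ and $F_2$ have Lipschitz constants $\ell/\eta$ and $O(\eta\ell)$. Also $\|F_1\|=O(\eta)$.

For a Lipschitz function $\varphi$ supported in the larger window, expansion in the two eigenbases gives

$$\|\varphi(A^{\circ u})-\varphi(A^\circ)\|_2^2\le\operatorname{Lip}(\varphi)^2\big(\|(A^{\circ u}-A^\circ)P\|_2^2+\|(A^{\circ u}-A^\circ)P^u\|_2^2\big). \tag{C.2}$$

We have $A^u-A=J^\dagger(T^u-T)J$ and $(g^u)^\dagger P=h^\dagger J_uP$. So, with overwhelming probability, each of the matrices

$$(T^u-T)JP,\qquad (A^u-A)P,\qquad (A^{\circ u}-A^\circ)P$$

has squared Hilbert–Schmidt norm at most $C\ell^2\sum_v|K_{vu}|^2\|J_vP\|_2^2$. The sum over $u$ of their expected squared norms is therefore at most $C\ell^2\mathfrak n^2$. By exchangeability, the same holds with $P^u$ in place of $P$.

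*Step 3: the linear part vanishes.* By (A.2), the matrices $Y=(1+\xi)^{-1}JF$ and $\Xi=F_1$ satisfy (B.1) with $\Theta=0$. Step 2 verifies the remaining hypotheses of Lemma 3. Moreover,

$$G(F_1^u-F_1)=G^2\big[F_2^u-F_2+(A^u-A)F_1^u\big].$$

Equations (C.1) and (C.2) give $\epsilon\le C\eta\ell^2\mathfrak n=C\mathfrak n/\ell$.

Since $T_u(g_u)g_u=g_u$, we have

$$\sum_ug_u^\dagger Y_u=km(w-1)\,g^\dagger F=0 .$$

Lemma 3(ii) with $\Gamma=\iota$ shows that $[\![\langle\iota,\Lambda\rangle]\!]$ is a negligible multiple of $\mathfrak n$. Lemma 3(i) and the second condition in (5) then give $[\![\Lambda]\!]\le C\mathfrak n/\ell$. Hence $[\![Y-\alpha]\!]\le C\mathfrak n/\ell$.

*Step 4: the constant part vanishes.* Equation (B.1) reads $(1+\xi)Y-K\xi Y=mJF_1$. Take the Hilbert–Schmidt inner product with $(1+\xi)Y=JF$ and use $KJ=kJ$:

$$\|(1+\xi)Y\|_2^2-k\,\langle(1+\xi)Y,\xi Y\rangle=O(\eta)\|F\|_2^2 .$$

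Take expectations and replace $Y$ by $\alpha$, at a cost $O(\mathfrak n^2/\ell)$. Because $\alpha_u$ is independent of $g_u$, the left side becomes $[1-(k-1)\tau]\,[\![\alpha]\!]^2$. The first condition in (5) now gives $[\![Y]\!]^2\le C\mathfrak n^2/\ell$. Therefore

$$\mathcal N(\rho)\le[\![F]\!]^2\le\frac C\ell\big[\mathcal N(\rho+\eta/\ell)+M^{-B}\big].$$

Iterate this $\lfloor\ell\rfloor$ times from $\rho=\eta$ and use $\mathcal N\le rM$. The result is

$$\mathcal N(\eta)\le(C/\ell)^{\lfloor\ell\rfloor}rM+O(M^{-B})=O(M^{-B}).\qquad∎$$

## Appendix D: Existence of the outlier

We return to the setting of Sec. 3.4 and assume $\theta\ge\theta_*+\gamma$. Choose a unit vector $\Theta\perp\iota$ with $\mathcal S\Theta=s\Theta$ and $\mathcal S\mathcal L_0\Theta=\theta\Theta$. Then $|s|\ge\theta$. The eigenvalue equation and Cauchy–Schwarz give $\max_u\|\Theta_u\|\le CM^{-c}$.

Put $y_u=\Theta_u(g_u)$. By independence within each basis, $\|y\|\to1$ in probability and $\sum_ug_u^\dagger y_u$ has bounded variance. This sum has mean zero because $\Theta\perp\iota$.

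Fix a small $\eta>0$, take $\vartheta=\theta+i\eta$, and smooth $T$ with error $\sigma\le\eta^3$. Let $\tilde A$ be the smoothed operator, and let $m,\xi,z,G,R,\mathcal L$ refer to the smoothed test. Then $z=\zeta(\theta)+O(\eta)$. In this appendix the constants $C$ do not depend on $\eta$ or on the smoothing.

The vector $Y=Ry$ satisfies (B.1) with $\Xi=0$. The other hypotheses of Lemma 3 hold with $\mathfrak n=1$, because $\|R\|\le C/\eta$ and $Y^u-Y=R\Delta^u$. Since $\mathcal S\mathcal L_0$ is Hermitian, $\|(1-\mathcal S\mathcal L_0/\vartheta)^{-1}\|\le C/\eta$. Also $\|\mathcal L-\mathcal L_0/\vartheta\|\le C\sigma$. Lemma 3 therefore gives, in probability,

$$y^\dagger Y=\langle\Theta,(1-\mathcal{SL})^{-1}\mathcal S\Theta\rangle+o(1)=\frac{s\vartheta}{i\eta}+O(\eta)+o(1).$$

Let $\varphi=GJ^\dagger(w-\tilde T)y$. By (A.3), $J\varphi=(1+\xi)Y+y$. With probability tending to one,

$$\|\varphi\|\ge\frac1{C\eta},\qquad \|(z-\tilde A)\varphi\|\le C,\qquad \psi^\dagger\varphi=\frac{(w-1)\sum_ug_u^\dagger y_u}{(z-k)\|g\|}=o(1).$$

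It remains to undo the smoothing. We have $(A-\tilde A)\varphi=J^\dagger(T-\tilde T)[(1+\xi)Y+y]$. An affine function of a Gaussian vector has comparable $L^4$ and $L^2$ norms. Hölder's inequality, applied conditionally on each $\mathcal F_u$, thus gives

$$[\![(A-\tilde A)\varphi]\!]\le C\sigma\,([\![Y]\!]+1)+C[\![Y^\perp]\!]\le C\eta^2+o(1).$$

So, with probability at least $1-C\eta-o(1)$, the normalized projection $\hat\varphi$ of $\varphi$ onto $\psi^\perp$ satisfies $\|(A-\zeta(\theta))\hat\varphi\|\le C\eta$. Then $A$ has an eigenvalue on $\psi^\perp$ within $C\eta$ of $\zeta(\theta)$. Letting $\eta\to0$ completes the proof. ∎

## References

[1] S. Pallister, N. Linden, and A. Montanaro, "Optimal verification of entangled states with local measurements," Phys. Rev. Lett. **120**, 170502 (2018).

[2] H. Zhu and M. Hayashi, "Efficient verification of pure quantum states in the adversarial scenario," Phys. Rev. Lett. **123**, 260504 (2019).

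[3] H.-Y. Huang, J. Preskill, and M. Soleimanifar, "Certifying almost all quantum states with few single-qubit measurements," Nat. Phys. **21**, 1834 (2025).

[4] M. Gupta, W. He, and R. O'Donnell, "Few single-qubit measurements suffice to certify any quantum state," STOC 2026; arXiv:2506.11355.

[5] Y. Li and H. Zhu, "Universal and efficient quantum state verification via Schmidt decomposition and mutually unbiased bases," arXiv:2506.19809.

[6] A. Coladangelo, J. Li, J. Slote, and E. Wu, "The power of two bases: Robust and copy-optimal certification of nearly all quantum states with few-qubit measurements," STOC 2026; arXiv:2602.11616.

[7] A. Coladangelo, J. Li, and J. Slote, "Robust quantum state certification and uncertainty principles for total influence," arXiv:2607.27184.

[8] Z. Du, J. Liu, E. X. Huber, Z.-W. Liu, and X. Ma, "Certifying localizable quantum properties with constant sample complexity," Phys. Rev. X **16**, 041027 (2026).

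[9] Y. Cao and G. Bai, "Sharp transitions of copy complexity in local certification of typical pure states," arXiv:2611.34742.

[10] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," Ann. Probab. **33**, 1643 (2005).

[11] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006); J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).

[12] G. W. Anderson and B. Farrell, "Asymptotically liberating sequences of random unitary matrices," arXiv:1302.5688.

[13] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," arXiv:1105.4345.

[14] Y. M. Lu and G. Li, "Phase transitions of spectral initialization for high-dimensional nonconvex estimation," arXiv:1702.06435.

[15] R. Dudeja, M. Bakhshizadeh, J. Ma, and A. Maleki, "Analysis of spectral methods for phase retrieval with random orthogonal matrices," arXiv:1903.02676.

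[16] J. Ma, R. Dudeja, J. Xu, A. Maleki, and X. Wang, "Spectral method for phase retrieval: An expectation propagation perspective," arXiv:1903.02505.

[17] A. Maillard, F. Krzakala, Y. M. Lu, and L. Zdeborová, "Construction of optimal spectral methods in phase retrieval," arXiv:2012.04524.

[18] L. Erdős, A. Knowles, and H.-T. Yau, "Averaging fluctuations in resolvents of random band matrices," Ann. Henri Poincaré **14**, 1837 (2013).

[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," Lecture Notes in Mathematics **1206**, 167 (Springer, 1986), Theorem 2.2.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math. **12**, 389 (2012), Theorem 1.5.
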